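# The Optimal Exponent in the Concentration of Entropy and Mutual Information Estimators, with Application to Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact exponent in the concentration inequality for nonparametric estimation of Shannon entropy and mutual information. The densities are $s$-Hölder on $[0,1]^d$ and bounded away from zero, with no boundary condition. For $s>d/4$, one explicit estimator satisfies a tail bound at all deviation sizes, and its exponent is the optimal one for both moderate and large deviations. For $s\le d/4$, the same holds for deviations much larger than $n^{-2s/d}$. Lower bounds show that these thresholds are sharp. As an application, we improve the sample size that suffices to recover a forest with weak edges.

## 1 Introduction

We study how small the probability of a given error can be made when an information measure is estimated from $n$ independent observations. The entropy of a density $p$ on $[0,1]^d$ is $H(p)=-\int p\log p$, and the mutual information of two variables is
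$$I(X_1;X_2)=H(X_1)+H(X_2)-H(X_1,X_2).$$
Liu, Lafferty and Wasserman [19] showed that a kernel plug-in estimator satisfies, for large $n$,
$$\mathbb P\big(|\widehat H-H(p)|>\epsilon\big)\le 2\exp\Big(-\frac{n\epsilon^2}{36\kappa^2}\Big),\tag{1.1}$$
where $\kappa-1$ bounds $|\log p|$. They assume $d=2$, smoothness $s=2$, and a gradient that vanishes on the boundary.

Singh and Póczos [21] extended this to general $d$ and $s$, reaching the parametric rate when $s\ge d$. They noted that no exponential inequality was known for the estimators of [17], which need only $s>d/4$. In mean square, the minimax rate for smooth integral functionals is $n^{-1/2}+n^{-4s/(4s+d)}$ [6, 15], and asymptotically efficient estimators are known [18, 4]. Han et al. [13] treat densities that may vanish, and Koltchinskii and Li [16] give Bernstein-type bounds for smooth functionals in abstract models. Median-of-means devices [10] turn root-$n$ risk bounds into sub-Gaussian tails, but lose a constant factor in the exponent. Upper limits on exponents go back to Bahadur [3]; see [11] for moderate deviations. On finite alphabets, exact exponents for empirical mutual informations follow from the method of types [9, 22].

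In this paper we attain Bahadur's limit in the nonparametric problem. For $s>d/4$ and every nonuniform $p$ in the class, our estimator satisfies
$$\mathbb P\big(|\widehat H-H(p)|>(1+o(1))\epsilon\big)\le 2e^{-n\mathcal E_p(\epsilon)},\qquad \mathcal E_p(\epsilon)=\inf_{q:\,|H(q)-H(p)|>\epsilon}\mathrm{KL}(q\|p),\tag{1.2}$$
for all $\epsilon>0$, with the $o(1)$ independent of $\epsilon$. The same holds for mutual information. For moderate deviations, the best constant that can replace $36\kappa^2$ in (1.1) is exactly $2\sup_p\operatorname{Var}_p\log p(X)$. In the bivariate setting of [19], we get (1.1) with $2$ in place of $36$, for every $s>1/2$ and without the boundary condition. We also determine the range of $\epsilon$ in which the variance-sharp bound survives when $s\le d/4$. We know of no earlier estimator shown to attain the optimal exponent in this problem.

Section 2 gives the estimator and the results, and Section 3 the proofs. Section 4 treats forests, and Section 5 discusses limitations.

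## 2 Estimator and Main Result

Let $X^1,\dots,X^n$ be a sample from a density $p$ on $[0,1]^d$, and write $P_n$ for the sample average. Fix $s,L>0$ and $0<\kappa_1<1<\kappa_2$, and put $\ell=\lceil s\rceil-1$.

**Assumption 2.1 (Density assumption).** The density belongs to the class $\Sigma=\Sigma(s,L,\kappa_1,\kappa_2)$ defined as follows: $\kappa_1\le p\le\kappa_2$, the derivatives of orders $1,\dots,\ell$ are bounded by $L$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

**Assumption 2.2 (Functional assumption).** The target is $F(p)=\sum_S\lambda_SH(p_S)$. Here $S$ runs over nonempty subsets of $\{1,\dots,d\}$, $p_S$ is the marginal density, and the $\lambda_S$ are fixed reals with $\lambda_{\{1,\dots,d\}}\ne0$.

This covers entropy, mutual information and conditional mutual information. The constants $c,C,M_0,N_0$ depend only on $d,s,L,\kappa_1,\kappa_2$ and $(\lambda_S)$, and $c,C$ may change from line to line. Define
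$$\psi_p=-\sum_S\lambda_S\log p_S-F(p),\qquad V(p)=\int\psi_p^2\,p,\qquad V^*=\sup_{p\in\Sigma}V(p),$$
$$\omega_p^\pm(u)=\sup_{\mathrm{KL}(q\|p)\le u}\pm\big(F(q)-F(p)\big),\qquad \mathcal E_p(\epsilon)=\inf_{|F(q)-F(p)|>\epsilon}\mathrm{KL}(q\|p),$$
where $q$ ranges over all densities with $\mathrm{KL}(q\|p)<\infty$.

The estimator has one tuning parameter, a resolution $M$.

**Assumption 2.3 (Resolution assumption).** We have $n\ge N_0$ and $M_0\le M\le\max\{n,n^{2d/(4s+d)}\}$, where $N_0$ and $M_0$ are sufficiently large constants.

Set
$$1/h=\big\lfloor\min\{M,n/\log^2n\}^{1/d}\big\rfloor,\qquad k=h^{-d},\qquad a=h^{s\wedge1},\qquad \tau=\sqrt a .$$
Divide $[0,1]^d$ into $k$ cells $Q$ of side $h$, and let $N_Q$ count the observations in $Q$. With $\Psi$ the digamma function, the first part of the estimator is
$$\widehat H_0=\sum_{Q:N_Q>0}\frac{N_Q}{n}\big(\Psi(n)-\Psi(N_Q)\big)+d\log h .\tag{2.1}$$
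The sum is a known estimator of discrete entropy [12, 23].

The second part corrects for the variation of $p$ inside the cells. Let $\Pi_j$ be the orthogonal projection of $L^2([0,1]^d)$ onto piecewise polynomials of degree at most $\ell$ on the dyadic cubes of side $2^{-j}$. We identify $\Pi_j$ with its integral kernel, and put $K_0(x,y)=\Pi_0(x,y)-1$ and $K_j=\Pi_j-\Pi_{j-1}$ for $j\ge1$. Let $J$ be the largest integer with $k2^{Jd}\le M$, and set
$$\theta=\frac{s\wedge1}{4s+d},\qquad J'=J-\theta\log_2(1/h),\qquad R=\lceil4(s\vee1)\rceil,\qquad r=R+3 .$$
Define a kernel $G=G_1+G_2+G_3$ in the variables $y_1,\dots,y_r\in[0,1]^d$ by
$$G_1=\sum_{i=1}^R\frac{(-1)^{i+1}}i\prod_{l=1}^iK_0(y_r,y_l),\qquad G_2=\tfrac12(\Pi_J-\Pi_0)(y_1,y_2),$$
$$G_3=\sum c_{\nu,i}\int\prod_{l=1}^{\nu}K_{j_l}(x,y_l)\prod_{l=\nu+1}^{\nu+i}K_0(x,y_l)\,dx .\tag{2.2}$$
The last sum is over $j_1,\dots,j_\nu\ge1$ and two families of indices:

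- $\nu=2$, $\ 1\le i\le R$, $\ j_1+j_2\le2J'$, with $c_{2,i}=(-1)^i/2$;
- $\nu=3$, $\ 0\le i\le R$, $\ j_1+j_2+j_3\le J'$, with $c_{3,i}=(-1)^{i+1}(i+1)/6$.

Discarding high-resolution cross terms follows the idea of Kerkyacharian and Picard [15] for cubic functionals.

Rescale each cell to the unit cube. Let $T_Q$ be the average of $G$ over ordered $r$-tuples of distinct rescaled observations in $Q$, with $T_Q=0$ if $N_Q<r$. Let $\widehat W$ be $\widetilde W=n^{-1}\sum_QN_QT_Q$ clipped to $[-\tau,\tau]$. Our estimators are
$$\widehat H=\widehat H_0-\widehat W,\qquad \widehat F=\sum_S\lambda_S\widehat H_S ,\tag{2.3}$$
where $\widehat H_S$ is the same construction in dimension $|S|$, applied to the coordinates in $S$ with the same $h,J,J',R,\tau$.

**Remark 2.1.** The estimator does not use $L,\kappa_1,\kappa_2$. If $M\le n/\log^2n$, then $J=0$ and $G=G_1$. If also $s\le1$, then $G=0$. Smoother classes are contained in a class with $s=1$. So for $d=2$ and any $s>1/2$, the histogram estimator (2.1) with about $n/\log^2n$ cells already satisfies (1.2).

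The main result is the following inequality.

**Theorem 2.1.** *Under Assumptions 2.1–2.3, for all $t\ge1/2$ and either sign,*
$$\mathbb P_p\Big(\pm\big(\widehat F-F(p)\big)>\omega_p^\pm(t/n)+C\min\{\Delta(t),\gamma\}\Big)\le e^{-t},\tag{2.4}$$
*where*
$$\Delta(t)=M^{-2s/d}+\frac{\sqrt{Mt}}n+\frac tn,\qquad \gamma=\tau+(k/n)^{1/3}.$$

Lemma 3.5 shows that $|\omega_p^\pm(u)-\sqrt{2V(p)u}|\le Cu$. For $1\le t\le n$, the choice $M=(n^2/t)^{d/(4s+d)}$ therefore gives, with probability at least $1-2e^{-t}$,
$$|\widehat F-F(p)|\le\sqrt{\frac{2V(p)t}n}+\frac{Ct}n+C\Big(\frac{\sqrt t}n\Big)^{4s/(4s+d)} .\tag{2.5}$$
In the next corollary, one choice of $M$ serves all deviation sizes.

**Corollary 2.1.** *Suppose either that $s>d/4$ and $\underline\epsilon_n=0$, or that $\underline\epsilon_nn^{2s/d}\to\infty$. There are a choice of $M$, equal to $n/\log^2n$ in the first case, and a sequence $\eta_n\to0$ such that for all large $n$, all $p\in\Sigma$ and all $\epsilon>\underline\epsilon_n$,*
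$$\mathbb P_p\big(|\widehat F-F(p)|>(1+\eta_n/V(p))\epsilon\big)\le2e^{-n\mathcal E_p(\epsilon)}\qquad\text{if }V(p)>0,\tag{2.6}$$
$$\mathbb P_p\big(|\widehat F-F(p)|>\epsilon\big)\le2\exp\Big(-\frac{n\epsilon^2}{2V(p)+\eta_n+C\epsilon}\Big).\tag{2.7}$$
*In the first case, $\widehat H$ clipped to $[-\log\kappa_2,0]$ also satisfies (1.1) for all $\epsilon>0$ with $2\kappa^2$ in place of $36\kappa^2$, where $\kappa=1+\max\{|\log\kappa_1|,|\log\kappa_2|\}$.*

*Proof.* In the second case, choose $M\to\infty$ with $M=o(n)$ and $M^{-2s/d}=o(\underline\epsilon_n)$. In the first case, $M^{-2s/d}=o(n^{-1/2})$. Write $u=t/n$, $V=V(p)$ and $\omega=\max\{\omega_p^+,\omega_p^-\}$. We may assume $t\ge1/2$, since otherwise $2e^{-t}>1$. As $\gamma\to0$ and $\min\{u,\gamma\}\le\sqrt{\gamma u}$, Theorem 2.1 gives, with probability at least $1-2e^{-t}$,
$$|\widehat F-F(p)|\le\omega(u)+\eta\min\{\sqrt u,1\}+\eta\underline\epsilon_n ,\tag{2.8}$$
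where $\eta\to0$ does not depend on $p$ or $t$.

Lemma 3.5 gives $\omega(u)\ge\sqrt{Vu}$ for $u\le cV$. Since $\omega$ is nondecreasing and $V\le C$, it follows that $\omega(u)\ge cV\min\{\sqrt u,1\}$ for all $u$. If $u<\mathcal E_p(\epsilon)$, then $\omega(u)\le\epsilon$, so the right side of (2.8) is at most $(1+C\eta/V)\epsilon$. Letting $u\uparrow\mathcal E_p(\epsilon)$ proves (2.6).

The right side of (2.8) is also at most $(\sqrt{2V}+\eta)\sqrt u+Cu+\eta\epsilon$. By the arithmetic–geometric mean inequality, this is at most $\epsilon$ when $u=(1-2\eta)\epsilon^2/\{(\sqrt{2V}+\eta)^2+2C\epsilon\}$. This proves (2.7).

For $F=H$, identity (3.7) and Pinsker's inequality give $\omega(u)\le(\kappa-1)\sqrt{2u}+u$. For $u\le1/2$ and large $n$, the right side of (2.8) is then at most $\kappa\sqrt{2u}$. For $u>1/2$, the clipped estimator never errs by more than $\log\kappa_2<\kappa\sqrt{2u}$. $\square$

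The second theorem shows that these bounds are optimal. Below, $\widetilde F$ denotes an arbitrary estimator.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) If $\epsilon_n\to0$ and $\epsilon_n/(n^{-1/2}+n^{-2s/d})\to\infty$, then*
$$\inf_{\widetilde F}\sup_{p\in\Sigma}\mathbb P_p\big(|\widetilde F-F(p)|>\epsilon_n\big)=\exp\Big(-(1+o(1))\frac{n\epsilon_n^2}{2V^*}\Big).$$

*(ii) Let $\epsilon_n$ be a positive constant, or let $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$. Suppose that $(\widetilde F-F(q))/\epsilon_n\to0$ in $\mathbb P_q$-probability, uniformly over each class $\Sigma(s,L',\kappa_1',\kappa_2')$. Then at every $p\in\Sigma$ with $V(p)>0$,*
$$\mathbb P_p\big(|\widetilde F-F(p)|>\epsilon_n\big)\ge\exp\big(-(1+o(1))\,n\mathcal E_p(\epsilon_n)\big).$$

*(iii) For all $n$ and $0<\epsilon\le c$,*
$$\inf_{\widetilde F}\ \sup_{p\in\Sigma:\,V(p)\le C\epsilon}\mathbb P_p\big(|\widetilde F-F(p)|>\epsilon\big)\ge\tfrac14\exp\big(-Cn^2\epsilon^{2+d/(2s)}\big).$$

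When $\epsilon_n>\underline\epsilon_n$, the estimator of Corollary 2.1 satisfies the hypothesis of (ii), by (2.8). Lemma 3.5 gives $\mathcal E_p(\epsilon)\sim\epsilon^2/(2V(p))$ as $\epsilon\to0$. Hence (2.6) matches (ii) when $\epsilon_n\to0$, and at every fixed $\epsilon$ where the monotone function $\mathcal E_p$ is continuous.

**Remark 2.2.** The hypothesis of Corollary 2.1 is necessary for (2.7), whatever the estimator. Suppose that $s\le d/4$ and $\underline\epsilon_n<An^{-2s/d}$ along a subsequence, with $A\ge1$. At $\epsilon=An^{-2s/d}$ we have $n\epsilon^2\ge1$, and (iii) gives an error probability of at least $\frac14\exp(-C_An\epsilon^2)$. For the same densities, (2.7) would give at most $2\exp(-n\epsilon^2/o(1))$, a contradiction. Part (iii) also shows that the order of the last term in (2.5) is unavoidable for $3\le t\le n$.

## 3 Theoretical Analysis

We prove (2.4) once with $\Delta(t)$, by linearization, and once with $\gamma$, by comparison with the histogram. Let $\pi_Q=\int_Qp$, let $\bar p$ equal $\pi_Q/h^d$ on $Q$, and put $W_n=P_n\log(p/\bar p)$. The linearization rests on the decomposition
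$$\widehat H+P_n\log p=\underbrace{\widehat H_0+P_n\log\bar p}_{\text{between cells}}\ -\ \underbrace{(\widehat W-W_n)}_{\text{within cells}} .\tag{3.1}$$

Put $m=2^{Jd}$ and $b=(h2^{-J})^{2s}$, so that $km\asymp M$ and $b\asymp M^{-2s/d}$. If $J\ge1$, then $k\asymp n/\log^2n$. In that case $M\le k^{2-2\theta}$, because $2-2\theta>\max\{1,2d/(4s+d)\}$. So in all cases
$$2^J\le h^{2\theta-1},\qquad\text{and hence}\quad h^{4s}\le b.\tag{3.2}$$

Sections 3.1 and 3.2 are written for $S=\{1,\dots,d\}$. A marginal satisfies Assumption 2.1 in its own dimension, with at most $k$ cells and at most $m$ level-$J$ cubes per cell. Every lemma therefore holds for it with the same bound.

### 3.1 Analyzing the Bias Term

**Lemma 3.1.** $|\mathbb E\widehat H_0-H(\bar p)|\le C/n$.

*Proof.* Let $N\sim\mathrm{Bin}(n,\pi)$ and $B\sim\mathrm{Bin}(n-1,\pi)$. Then $\mathbb E[N\phi(N)]=n\pi\,\mathbb E\phi(1+B)$ for any $\phi$. From $\Psi(n)-\Psi(1+B)=\int_0^1\{(1-z)^B-(1-z)^{n-1}\}\,dz/z$ we get
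$$\mathbb E\big[\Psi(n)-\Psi(1+B)\big]=\int_0^1\frac{(1-\pi z)^{n-1}-(1-z)^{n-1}}z\,dz=\int_\pi^1\frac{1-(1-z)^{n-1}}z\,dz .$$
This differs from $-\log\pi$ by at most $(1-\pi)^n/(n\pi)$. So the bias is at most $n^{-1}\sum_Qe^{-n\pi_Q}\le(k/n)e^{-\kappa_1\log^2n}\le C/n$. $\square$

Now fix a cell. Let $f$ be the conditional density in it, rescaled to the unit cube, and let $Y_1,\dots,Y_r$ be independent with density $f$. The linear part of the U-statistic with kernel $G$ is the sample average of
$$\varphi(y)=\mathbb EG+\sum_{l=1}^r\big(\mathbb E[G\mid Y_l=y]-\mathbb EG\big).$$

**Lemma 3.2.** *In every cell:*

*(a) $|\mathbb EG-\int f\log f|\le Cb$;*

*(b) $\|\varphi-\log f\|_\infty\le Ch^s$;*

*(c) $\|G\|_\infty\le Cm$ and $\mathbb EG^2\le Cm$.*

*Proof.* By scaling,
$$|K_j(x,y)|\le C2^{jd}\,\mathbf 1\{\|x-y\|_\infty\le2^{1-j}\},\qquad\int|K_j(x,y)|\,dx\le C,\tag{3.3}$$
and the $\Pi_j$ are uniformly bounded operators on $L^\infty$. Assumption 2.1 and Taylor's theorem give $\|f-1\|_\infty\le Ca$ and $\|f-\Pi_jf\|_\infty\le C(h2^{-j})^s$. Put
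$$v_j=\int K_j(\cdot,y)f(y)\,dy,\qquad f_0=\Pi_0f=1+v_0,\qquad w=f-f_0=\sum_{j\ge1}v_j .$$
Then $|v_0|\le Ca\le1/2$, $|w|\le Ch^s$, and $|v_j|\le C(h2^{-j})^s$ for $j\ge1$. Also $a^R\le h^{4s}$. Let $P(z)=\sum_{i=1}^R(-1)^{i+1}z^i/i$.

(a) We have $\mathbb EG_1=\int fP(v_0)=\int f\log f_0+O(h^{4s})$. Using $\int w=0$ and expanding $f_0^{-1}$ and $f_0^{-2}$ in powers of $v_0$,
$$\int f\log\frac f{f_0}=\int\frac{w^2}{2f_0}-\int\frac{w^3}{6f_0^2}+O(h^{4s})=\frac12\int w^2+\sum_{i=1}^Rc_{2,i}\int w^2v_0^i+\sum_{i=0}^Rc_{3,i}\int w^3v_0^i+O(h^{4s}).$$
By orthogonality, $\frac12\int w^2-\mathbb EG_2=\frac12\|f-\Pi_Jf\|_2^2\le Cb$.

Substitute $w=\sum v_j$ in the two sums. The terms retained in (2.2) add up to $\mathbb EG_3$. For every real $z$, the sum of $2^{-s(j_1+\dots+j_\nu)}$ over $j_1+\dots+j_\nu>z$ is at most $C(1+z_+)^22^{-sz}$. So the omitted terms contribute at most
$$C\log^2(1/h)\big\{ah^{2s}2^{-2sJ'}+h^{3s}2^{-sJ'}\big\}=Cb\log^2(1/h)\big\{ah^{-2s\theta}+(h^{1-\theta}2^J)^s\big\}.$$
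This is at most $Cb$, because $2s\theta<s\wedge1$ and, by (3.2), $h^{1-\theta}2^J\le h^\theta$.

(b) Consider $G_1$ first. Its mean and the variable $y_r$ together contribute $P(v_0)=\log f+O(h^s)$ to $\varphi$. The other variables together contribute $\xi-\int\xi f$, where
$$\xi(y)=\int f(x)P'(v_0(x))K_0(x,y)\,dx .$$
Now $fP'(v_0)=f/f_0+O(a^R)=1+O(h^s)$ and $\int K_0(x,y)\,dx=0$. Hence $\xi=O(h^s)$.

Next, $\mathbb E[G_2\mid Y_1=y]=\frac12((\Pi_J-\Pi_0)f)(y)=O(h^s)$, and likewise for $Y_2$.

Finally, $G_3$ has at most $C\log^3(1/h)$ terms. Conditioning a term on one variable replaces at least two kernels by functions $v_j$, at least one of them with $j\ge1$. By (3.3) the result is $O(ah^s)$. The total is $O(h^s)$.

(c) The kernel $G_1$ is bounded. We have $|G_2|\le Cm$, and $\mathbb EG_2^2\le C\operatorname{rank}\Pi_J\le Cm$.

In a term of $G_3$, suppose $j_1$ is the largest level, and put $A=\prod_{l=2}^\nu2^{j_ld}$. The index constraints give $A\le2^{J'd}=mh^{\theta d}$. By (3.3), the term is bounded by $CA$. It vanishes unless $\|Y_l-Y_1\|_\infty\le2^{2-j_l}$ for $2\le l\le\nu$, which has probability at most $C/A$. So its second moment is also at most $CA$. Summing the terms bounds both $\|G_3\|_\infty$ and $\mathbb EG_3^2$ by $Cmh^{\theta d}\log^6(1/h)\le Cm$. $\square$

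### 3.2 Analyzing the Variance Term

For $t\ge1/2$, write $Z=O_t(z)$ if $\mathbb P(|Z|>Cz)\le Ce^{-t}$.

Multinomial counts are negatively associated [14]. In particular, $\mathbb E\prod_Q\phi_Q(N_Q)\le\prod_Q\mathbb E\phi_Q(N_Q)$ for nonnegative functions $\phi_Q$ that are monotone in a common direction. Suppose the functions $u_Q$ are monotone in a common direction and $\mathbb P(|u_Q(N_Q)|>z)\le Ce^{-z}$. Then the centered sum has log moment generating function at most $Ck\rho^2$ for $|\rho|\le c$, so
$$\sum_Q\big(u_Q(N_Q)-\mathbb Eu_Q(N_Q)\big)=O_t(\sqrt{kt}+t).\tag{3.4}$$

**Lemma 3.3.** $\widehat H_0+P_n\log\bar p=O_t(\Delta(t))$.

*Proof.* Let $g(z)=z(\log z-\Psi(z))$ for $z>0$, with $g(0)=0$, and let $\chi_Q(z)=z\log\frac z{n\pi_Q}-z+n\pi_Q$. If $\widehat p$ is the histogram, direct computation gives
$$\widehat H_0-H(\widehat p)=\frac1n\Big(\sum_Qg(N_Q)-g(n)\Big),\qquad H(\widehat p)+P_n\log\bar p=-\frac1n\sum_Q\chi_Q(N_Q).\tag{3.5}$$
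Binet's formula gives $g(z)=\int_0^\infty\beta(x/z)e^{-x}dx$, where $\beta(x)=(1-e^{-x})^{-1}-x^{-1}$ increases from $1/2$ to $1$. Thus $0\le g\le1$, and $g$ is the difference of the bounded nonincreasing functions $g+\mathbf 1_{\{0\}}$ and $\mathbf 1_{\{0\}}$.

Following Agrawal [1], split $\chi_Q$ at $n\pi_Q$ into a nonincreasing and a nondecreasing part. By the binomial Chernoff bound, each part, evaluated at $N_Q$, exceeds $z$ with probability at most $e^{-z}$. Four applications of (3.4) bound the centered variable by $O_t((\sqrt{kt}+t)/n)$. Its mean is $O(1/n)$ by Lemma 3.1. $\square$

For the next lemma we use an inequality of Arcones and Giné [2, Proposition 2.3]. Let $U$ be the average of a bounded, symmetric, completely degenerate kernel $\phi$ of order $i$ over the $i$-subsets of $N$ i.i.d. points. Then
$$\mathbb P\big(|U|>C_i\|\phi\|_\infty(z/N)^{i/2}\big)\le C_ie^{-z},\qquad z>0.\tag{3.6}$$

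**Lemma 3.4.** $\widehat W-W_n=O_t(\Delta(t))$.

*Proof.* Let $\Phi$ be the function on $[0,1]^d$ that equals, on each cell, that cell's $\varphi$ in the original coordinates. Put $Z_Q=N_QT_Q-\sum_{X^i\in Q}\Phi(X^i)$. Then
$$\widetilde W-W_n=\frac1n\sum_{N_Q\ge r}Z_Q+\frac1n\sum_{N_Q<r}Z_Q+P_n\big(\Phi-\log(p/\bar p)\big).$$

*First sum.* Condition on the cell of every observation, which makes the $Z_Q$ independent. If $N=N_Q\ge r$, the Hoeffding decomposition of the symmetrized kernel gives $Z_Q=N\sum_{i=2}^r\binom riU_i$, with $U_i$ completely degenerate of order $i$. By Lemma 3.2(c), the kernel of $U_i$ has supremum and second moment at most $Cm$. Thus $\mathbb EZ_Q=0$ and $\mathbb EZ_Q^2\le Cm$.

Since $|U_i|\le Cm$ and $\min\{1,(z/N)^{i/2}\}\le z/N$, inequality (3.6) gives $\mathbb P(|Z_Q|>Cmz)\le Ce^{-z}$. For $|\rho|\le c/(m\log2m)$ it follows that
$$\mathbb Ee^{\rho Z_Q}\le1+\rho^2\,\mathbb E\big[Z_Q^2e^{|\rho Z_Q|}\big]\le1+Cm\rho^2 .$$
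Here we use the variance bound where $|Z_Q|\le C'm\log2m$, for a large constant $C'$, and the tail bound elsewhere. By Chernoff's method, the first sum is $O_t\big((\sqrt{Mt}+tm\log2m)/n\big)$.

*Second sum.* Each of these $Z_Q$ is bounded by $C$, by Lemma 3.2(b). The expected number of cells with $N_Q<r$ is at most $ke^{-c\log^2n}\le C$. By (3.4), the second sum is $O_t((\sqrt{kt}+t)/n)$.

*Third term.* By Lemma 3.2(a,b) and Hoeffding's inequality, it is $O_t(b+h^s\sqrt{t/n})$. If $J=0$, then $h^s\sqrt{t/n}\le b+t/n$. If $J\ge1$, then $h^s\le C\sqrt{k/n}$, so $h^s\sqrt{t/n}\le C\sqrt{Mt}/n$.

*Clipping.* We always have $|W_n|\le Ca\le\tau$. Therefore $|\widehat W-W_n|\le\min\{|\widetilde W-W_n|,2\tau\}$, and it remains to bound $\min\{tm\log(2m)/n,\tau\}$. If $J=0$, this is at most $t/n$. If $J\ge1$, put $z=\sqrt{Mt}/n$. Then $m\le CM\log^2(n)/n$, and $\tau$ is polynomially small in $n$. So the minimum is at most
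$$\min\{Cz^2\log^3n,\tau\}\le Cz(\tau\log^3n)^{1/2}\le Cz .\qquad\square$$

### 3.3 Analyzing the Exponent

Write $\psi=\psi_p$, $V=V(p)$ and $B=\|\psi\|_\infty\le C$. Whenever $\mathrm{KL}(q\|p)<\infty$,
$$F(q)-F(p)=\int\psi q-\sum_S\lambda_S\mathrm{KL}(q_S\|p_S),\qquad0\le\mathrm{KL}(q_S\|p_S)\le\mathrm{KL}(q\|p).\tag{3.7}$$
Bernstein's bound [7, Chapter 2] states that $\log\int e^{\rho\psi}p\le V\rho^2/\{2(1-B\rho/3)\}$ for $0<\rho<3/B$. Optimizing shows that for $V,u>0$ there is $\rho>0$ with
$$\frac1\rho\Big(u+\log\int e^{\rho\psi}p\Big)\le\sqrt{2Vu}+\frac{Bu}3 .\tag{3.8}$$

**Lemma 3.5.** *For $u,\delta\ge0$,*
$$|\omega_p^\pm(u)-\sqrt{2Vu}|\le Cu,\qquad\omega_p^\pm(u+\delta)\le\omega_p^\pm(u)+C(\sqrt\delta+\delta).$$

*Proof.* It suffices to treat $\omega_p^+$, since we may replace $F$ by $-F$. The variational inequality $\rho\int\psi q\le\mathrm{KL}(q\|p)+\log\int e^{\rho\psi}p$ and (3.8) give
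$$\int\psi q\le\sqrt{2Vu}+Bu/3\qquad\text{if }\mathrm{KL}(q\|p)\le u .\tag{3.9}$$
This also holds trivially if $Vu=0$. With (3.7), it bounds $\omega_p^+(u)$ from above.

For the lower bound we may assume $V>0$. Put $\rho_0=\sqrt{2u/V}$, $\rho=\rho_0/(1+2B\rho_0)$ and $q=p(1+\rho\psi)$. For $|z|\le1/2$ we have $(1+z)\log(1+z)\le z+z^2(1+|z|)/2$. Hence $\mathrm{KL}(q\|p)\le\rho^2V(1+B\rho)/2\le u$. By (3.7), $F(q)-F(p)\ge\rho V-Cu\ge\sqrt{2Vu}-C'u$.

For the second claim, let $\mathrm{KL}(q\|p)=u+\delta'$ with $0<\delta'\le\delta$, and put $q^\beta=(1-\beta)q+\beta p$. By continuity and convexity, $\mathrm{KL}(q^\beta\|p)=u$ for some $\beta\le\delta'/(u+\delta')$. As functions of $\beta$, both
$$\mathrm{KL}(q^\beta_S\|p_S)\qquad\text{and}\qquad\mathrm{KL}(q^\beta\|p)-\mathrm{KL}(q^\beta_S\|p_S)=\mathrm{KL}\big(q^\beta\,\|\,q^\beta_S\,p/p_S\big)$$
are convex, nonnegative and zero at $\beta=1$. They are therefore nonincreasing, so each marginal divergence changes by at most $\delta'$ between $q$ and $q^\beta$. By (3.7) and (3.9),
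$$F(q)-F(q^\beta)\le\beta\int\psi q+C\delta\le C(\sqrt\delta+\delta).\qquad\square$$

*Proof of Theorem 2.1.* Again it suffices to treat the plus sign. Let $u=t/n$.

*The bound with $\Delta(t)$.* By (3.1) and Lemmas 3.3 and 3.4, applied to each marginal,
$$\widehat F-F(p)=P_n\psi+Z,\qquad Z=O_t(\Delta(t))\quad\text{for every }t\ge1/2 .$$
For $z\ge1$ we have $\Delta(zt)\le z\Delta(t)$, so $\mathbb P(|Z|>Cz\Delta(t))\le Ce^{-zt}$. Integrating this tail gives
$$\mathbb E\exp\{t|Z|/(2C\Delta(t))\}\le e^{t/2}+C\le e^{C't}.$$
By Jensen's inequality, $\mathbb Ee^{Z/\alpha_2}\le e^t$ for $\alpha_2=C''\Delta(t)/t$. With $x_2=2C''\Delta(t)$, this reads $\mathbb Ee^{(Z-x_2)/\alpha_2}\le e^{-t}$.

If $V=0$, Markov's inequality finishes this step. Otherwise put $x_1=\sqrt{2Vu}+Bu/3$. By (3.8), $\mathbb Ee^{(P_n\psi-x_1)/\alpha_1}\le e^{-t}$ with $\alpha_1=1/(n\rho)$. Convexity of the exponential gives
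$$\mathbb E\exp\Big(\frac{P_n\psi+Z-x_1-x_2}{\alpha_1+\alpha_2}\Big)\le e^{-t}.$$
Hence $\mathbb P(\widehat F-F(p)>x_1+x_2)\le e^{-t}$. By Lemma 3.5, $x_1+x_2\le\omega_p^+(u)+C\Delta(t)$.

*The bound with $\gamma$.* Let $\widehat\pi_Q=N_Q/n$, and consider the random density $q=\widehat p\,p/\bar p$. It satisfies $\mathrm{KL}(q\|p)=\mathrm{KL}(\widehat\pi\|\pi)$.

Since $|q-\widehat p|\le Ca\widehat p$, also $|q_S-\widehat p_S|\le Ca\widehat p_S$. Moreover, $\widehat p_S$ is constant on cells and has the same cell masses as $q_S$. Hence $H(\widehat p_S)-H(q_S)=\mathrm{KL}(q_S\|\widehat p_S)\in[0,Ca]$. By (3.5) and the clipping, $|\widehat H_S-H(\widehat p_S)|\le k/n+\tau$. Therefore $|\widehat F-F(q)|\le C\gamma$ for every sample.

The method of types [9] gives $\mathbb P(\mathrm{KL}(\widehat\pi\|\pi)>z)\le\binom{n+k}ke^{-nz}$. Put $\delta=(k/n)\log(2en/k)$, so that $\binom{n+k}k\le e^{n\delta}$. With probability at least $1-e^{-t}$ we then have $\mathrm{KL}(q\|p)\le u+\delta$, and so
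$$\widehat F-F(p)\le\omega_p^+(u+\delta)+C\gamma\le\omega_p^+(u)+C'\gamma .$$
The last step uses Lemma 3.5 and $\sqrt\delta+\delta\le C(k/n)^{1/3}$.

Both thresholds are deterministic, so we may use the smaller one. $\square$

### 3.4 Analyzing the Lower Bounds

*Proof of Theorem 2.2.* Parts (i) and (ii) use the classical change of measure [3]. Part (iii) uses the perturbation scheme of [6].

For densities $q,q'$ and an event $A$ with $\mathbb P_q(A)\ge1/2$,
$$\mathbb P_{q'}(A)\ge\tfrac14\exp\big(-n\mathrm{KL}(q\|q')-2\sqrt n\,\|\log(q/q')\|_\infty\big).\tag{3.10}$$
Indeed, by Chebyshev's inequality, the log-likelihood ratio exceeds its $\mathbb P_q$-mean by more than $2\sqrt n\|\log(q/q')\|_\infty$ with probability at most $1/4$.

For fixed $p$ with $V=V(p)>0$, put $q_\rho=p(1+\rho\psi_p)$. The function $p\psi_p$ has finite $s$-Hölder norm, because the marginals are Hölder and bounded below. As $\rho\to0$,
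$$F(q_\rho)-F(p)\sim\rho V,\qquad\mathrm{KL}(q_\rho\|p)\sim\mathrm{KL}(p\|q_\rho)\sim\rho^2V/2,\qquad\|\log(q_\rho/p)\|_\infty=O(|\rho|).$$
Fix $\delta>0$ and let $\rho_n=(1+\delta)\epsilon_n/V$.

(i) The upper bound is (2.7) with $\underline\epsilon_n=\epsilon_n/2$. The densities constructed in (iii) show that $V^*>0$. Take $p\in\Sigma$ with $V(p)$ close to $V^*$. After mixing it slightly with the uniform density, all constraints defining $\Sigma$ are strict, so $q_{\pm\rho_n}\in\Sigma$ for large $n$.

One of the events $\{\widetilde F\le F(p)\}$ and $\{\widetilde F\ge F(p)\}$ has $\mathbb P_p$-probability at least $1/2$. On that event the error exceeds $\epsilon_n$ under $q_{\rho_n}$ or $q_{-\rho_n}$, respectively. By (3.10), the error probability is at least $\exp\{-((1+\delta)^2+o(1))n\epsilon_n^2/(2V)\}$. Let $\delta\to0$ and $V\to V^*$.

(ii) Let $A=\{|\widetilde F-F(p)|>\epsilon_n\}$. If $\epsilon_n\to0$, the densities $q_{\rho_n}$ eventually lie in one fixed class, so $\mathbb P_{q_{\rho_n}}(A)\to1$. Apply (3.10) with $q'=p$, use $\mathcal E_p(\epsilon_n)\sim\epsilon_n^2/(2V)$, and let $\delta\to0$.

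If $\epsilon_n=\epsilon$, the same argument gives $\liminf n^{-1}\log\mathbb P_p(A)\ge-\mathrm{KL}(q\|p)$ for each smooth positive $q$ with $|F(q)-F(p)|>\epsilon$. Such densities suffice in the infimum defining $\mathcal E_p$. To see this, convolve any $q$ of finite divergence with the periodic heat kernel, and let the time tend to zero. All marginals converge in $L^1$. Their entropies converge too, by Jensen's inequality in one direction and Fatou's lemma in the other. Since $\log p$ is bounded, $\mathrm{KL}(q\|p)=-H(q)-\int q\log p$ also converges.

(iii) Let $\phi_0\not\equiv0$ be smooth, compactly supported in $(0,1)$, odd about $1/2$, and bounded by $1$. Put $\phi(x)=\prod_i\phi_0(x_i)$. On a grid of side $1/\nu$, let $\phi_Q$ be the copy of $\phi$ rescaled to the cell $Q$. For signs $\sigma_Q$, define
$$q_\sigma=1+\delta\sum_Q\sigma_Q\phi_Q,\qquad\delta=c_0\nu^{-s}.$$
For small $c_0$ these densities lie in $\Sigma$, and all their proper marginals are uniform. Hence $|F(q_\sigma)|\asymp V(q_\sigma)\asymp\delta^2$, while $F$ and $V$ vanish at the uniform density. Choose $\nu\asymp\epsilon^{-1/(2s)}$ so that $2\epsilon<|F(q_\sigma)|\le C\epsilon$.

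Let $\bar{\mathbb P}$ be the average of $\mathbb P_{q_\sigma}$ over uniform signs, and $\mathbb P_1$ the law under the uniform density. Then
$$\mathbb E_1\Big(\frac{d\bar{\mathbb P}}{d\mathbb P_1}\Big)^2=\mathbb E_\sigma\Big(1+\delta^2\|\phi\|_2^2\,\nu^{-d}\sum_Q\sigma_Q\Big)^n\le\exp\big(n^2\delta^4\nu^{-d}/2\big)\le\exp\big(Cn^2\epsilon^{2+d/(2s)}\big).$$
Let $A=\{|\widetilde F|>\epsilon\}$. If $\bar{\mathbb P}(A)<1/2$, some $q_\sigma$ has error probability above $1/2$. Otherwise the Cauchy–Schwarz inequality gives $\mathbb P_1(A)\ge\frac14\exp(-Cn^2\epsilon^{2+d/(2s)})$. $\square$

## 4 Application to Forest Graph Estimation

Suppose we observe $n$ copies of a vector in $[0,1]^D$ whose bivariate marginals all satisfy Assumption 2.1 with $d=2$. For a pair $e$ of coordinates, let $I_e$ be its mutual information and $V_e$ the corresponding value of $V$. The Chow–Liu algorithm [8, 20] adds edges in decreasing order of the estimates $\widehat I_e$, skipping any edge that would close a cycle.

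**Theorem 4.1 (Graph Recovery).** *Let $n\ge N_0$, $\delta\in(0,1)$ and $t=\log(D^2/\delta)\le n$. Use (2.3) with $M=(n^2/t)^{1/(2s+1)}$, and put $\zeta=t/n+(\sqrt t/n)^{2s/(2s+1)}$. Let $T$ be a forest with $j$ edges such that*
$$I_e-I_{e'}>\big(\sqrt{2V_e}+\sqrt{2V_{e'}}\big)\sqrt{t/n}+C\zeta\tag{4.1}$$
*whenever $e\in T$, $e'\notin T$, and $T-e+e'$ is a forest. Then the Chow–Liu algorithm, stopped after $j$ edges, returns $T$ with probability at least $1-\delta$. Condition (4.1) holds if $\sqrt{I_e}-\sqrt{I_{e'}}\ge C'\sqrt\zeta$, for a sufficiently large constant $C'$.*

*Proof.* By the union bound, (2.5) holds for all $\binom D2$ pairs with probability at least $1-\delta$. On this event, (4.1) shows that every single exchange strictly lowers the estimated weight of $T$. The forests with $j$ edges are the bases of a matroid. So $T$ is the unique basis of maximum estimated weight, and the greedy algorithm returns it.

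For the last claim, the ratio $z$ of a bivariate density to the product of its marginals lies in a fixed compact subset of $(0,\infty)$. There $z\log^2z\le C(z\log z-z+1)$. Integrating against the product of the marginals gives $V_e\le CI_e$. Now $I_e-I_{e'}\ge C'\sqrt\zeta(\sqrt{I_e}+\sqrt{I_{e'}})$ and $\sqrt{I_e}\ge C'\sqrt\zeta$ imply (4.1). $\square$

For example, suppose $I_e\ge\iota$ and $I_{e'}\le I_e/2$ in every exchange. Then
$$n\ge C\big(t\,\iota^{-1}+\sqrt t\,\iota^{-1-1/(2s)}\big)$$
observations suffice. For $s=2$ this is of order $t/\iota+\sqrt t/\iota^{5/4}$, whereas the inequality of [19] requires order $t/\iota^2$. For discrete data, a comparable gain in the analysis of Chow–Liu appears in [5].

## 5 Discussions and Conclusions

Theorem 2.1 says that at confidence $1-e^{-t}$, the error is essentially no larger than the change in the functional over a Kullback–Leibler ball of radius $t/n$. Theorem 2.2 shows that this is optimal. Smoothness determines only the deviation size above which the optimal exponent is attained.

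There are three limitations. The constants in the lower-order terms are not explicit. When $V(p)=0$, as for mutual information under independence, our bounds hold, but we do not claim the exact exponent for vanishing deviations. Finally, as in [19, 21], the density is bounded below. Without that assumption the root-$n$ rate can fail for $s<d$ [13], so the thresholds would differ.
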